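# Logistic Risk Models at Every Visit Nearly Recover the Efficiency of Normal Discrimination for a Gradually Informative Biomarker

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sequential risk prediction often posits a logistic model for one binary outcome at every visit and then fits the models separately. We ask how much is assumed by positing them all, and how much is lost by fitting them apart. We consider a fixed grid of visits, each adding one measurement with a nonzero coefficient. Under moment and finite-information conditions, we construct a joint estimator that does not require normality and is asymptotically never worse than the separate fits. When the classes are normal with common covariance and outcomes are complete, its efficiency relative to normal discriminant analysis is at least $\delta/(e^\delta-1)$. Here $\delta$ is the largest contribution of one visit to the squared Mahalanobis distance. The constant is sharp over all regular asymptotically linear estimators. It does not involve the total separation, whereas the efficiency of ordinary logistic regression vanishes exponentially in the squared separation. We extend the bound to missing outcomes and show that it fails when two measurements arrive together. Under continuous monitoring with smooth coefficients, logistic models at all times force normal classes if the biomarker has deterministic quadratic variation.

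**KEYWORDS:** Discriminant analysis; Landmark models; Missing outcomes; Semiparametric efficiency; Temporal-difference learning

## 1. Introduction

Patients with a chronic disease are monitored through repeated biomarker measurements, and their risk is reassessed as the record grows. For patients with diabetes, Pan et al. (2023) proposed reinforced risk prediction, which at each visit either classifies a patient or waits, subject to a budget. The procedure assumes a logistic model for the same terminal outcome at every prediction time. The models are fitted one at a time, with inverse probability weights for missing outcomes. Those authors also raise the possibility of sharing information across times when computing functional principal components.

We study information of a different kind, which comes from assuming all the logistic models at once. With a single model, ordinary logistic regression is efficient unless more is assumed about the predictors (see also Breslow, Robins, and Wellner 2000). Efron (1975) computed the price of assuming no more. Take two equally likely normal classes with common covariance and Mahalanobis distance $\Delta$. The efficiency of logistic regression relative to normal discrimination, for the direction of the classification boundary, is

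$$
\operatorname{Eff}(\Delta)=(1+\Delta^2/4)\,e^{-\Delta^2/8}\,E\{\operatorname{sech}(\Delta W/2)\},\qquad W\sim N(0,1). \tag{1}
$$

This equals 0.34 at $\Delta=4$ and 0.04 at $\Delta=6$. Must an analyst who assumes a logistic model at *every visit* still pay this price?

We show that the price then depends on the information in one visit, provided that each visit adds one measurement. Suppose that $K$ visits contribute equally to $\Delta^2$ and outcomes are complete. An explicit estimator, which does not rely on normality, then has efficiency at least $1-\Delta^2/(2K)$ at normal laws. This holds for all coefficients simultaneously, including those of the full-record classifier. We find the sharp constant and explain the phenomenon through a characterization in continuous time.

The underlying restriction is that successive risks form a martingale. This is the consistency condition of Jewell and Nielsen (1993). It is usually discussed as an obstacle to specifying landmark models (van Houwelingen 2007; Suresh et al. 2017), and Foo and Chang (2026) use it as a diagnostic. Temporal-difference learning uses it for estimation (Sutton 1988). Cheikhi and Russo (2023) and Maystre et al. (2025) prove efficiency gains for tabular Markov models, and Gögl, Xing, and Yau (2026) use the restriction to regularize self-supervised learning. When each visit has its own coefficients, however, temporal-difference fitting leaves the last model at its ordinary logistic fit, so (1) still applies to it. Our estimator also passes information forward in time.

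We draw on the theory of sequential moment restrictions (Chamberlain 1992; Ai and Chen 2012) and the generalized method of moments (Hansen 1982). To our knowledge, the comparison with normal discrimination, its sharp constant, and the identification result in Section 4.2 are new.

Section 2 introduces the model and its information bound, and Section 3 defines the estimator. Section 4 states the main results, Section 5 evaluates the bounds numerically, and Section 6 discusses limitations. Proofs are in Appendices A to E.

## 2. Method: Logistic Models at Every Visit

### 2.1. Notation and Overview

We observe $n$ independent copies of $(Z,X_1,\ldots,X_K,R,RY)$. Here $Z\in\mathbb R^p$ is baseline information, $X_k\in\mathbb R$ is recorded at visit $k$, $Y\in\{0,1\}$ is the outcome, and $R$ indicates that $Y$ is observed. The dimensions $p$ and $K$ are fixed. Let $S_k=(1,Z^\top,X_1,\ldots,X_k)^\top$. Outcomes are missing at random, so that $P(R=1\mid S_K,Y)=\pi(S_K)$.

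The model $\mathcal M$ assumes

$$
\rho_k:=P(Y=1\mid S_k)=\frac{e^{\eta_k}}{1+e^{\eta_k}},\qquad \eta_k=\theta_k^\top S_k,\qquad k=0,\ldots,K, \tag{2}
$$

where the coefficient $\beta_k$ of $X_k$ in $\eta_k$ is nonzero. This is the analog, for recorded measurements, of model (1) in Pan et al. (2023). Write $\theta=(\theta_0,\ldots,\theta_K)$, $v_k=\rho_k(1-\rho_k)$ and $D_k=\eta_k-\eta_{k-1}$. All laws in $\mathcal M$ are required to satisfy the following condition.

**(A1)** $E(S_KS_K^\top)$ is nonsingular, and $E\exp(c\|S_K\|)<\infty$ for every $c$.

The normal submodel $\mathcal G\subset\mathcal M$ further assumes that $(X_1,\ldots,X_K)$ given $(Y,Z)$ is $N(\mu_Y+\Gamma Z,\Sigma)$. Without $Z$, this is the model of normal discriminant analysis. In sequential regression form (cf. Pourahmadi 1999),

$$
X_k=\ell_k+(Y-\tfrac12)\beta_k\sigma_k^2+\sigma_k\epsilon_k, \tag{3}
$$

where $\ell_k$ is linear in $S_{k-1}$ and the $\epsilon_k$ are independent standard normals, independent of $(Y,Z)$. With $\Delta_k=\beta_k\sigma_k$, Bayes' rule gives

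$$
D_k=\beta_k(X_k-\ell_k)=(Y-\tfrac12)\Delta_k^2+\Delta_k\epsilon_k. \tag{4}
$$

Thus $\theta$ determines every parameter of (3) except $\sigma_1,\ldots,\sigma_K$. The squared Mahalanobis distance is $\Delta^2=\sum_k\Delta_k^2$. We put

$$
\delta=\max_k\Delta_k^2,\qquad r(x)=\frac{x}{e^x-1}.
$$

The function $r$ is decreasing, and $r(x)\ge1-x/2$.

Let $N_\pi$ be the efficient Fisher information for $\theta$ in $\mathcal G$. The subscripts 1 and 0 mean $\pi\equiv1$ and $\pi\equiv0$. Normal maximum likelihood with complete outcomes has asymptotic variance $N_1^{-1}$. For a matrix $A$, we write $A(h)=h^\top Ah$.

We call an estimator *regular* if it is asymptotically linear and is regular along every path in $\mathcal M$ that is differentiable in quadratic mean and keeps the moments in (A1) bounded. By Le Cam's third lemma, this means that its influence function $\phi$ satisfies $E(\phi s)=h$ whenever such a path has score $s$ and $\dot\theta=h$ (van der Vaart 1998, chap. 25).

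### 2.2. An Information Bound

For a direction $h=(h_0,\ldots,h_K)$, let $\dot\eta_k=h_k^\top S_k$ and define

$$
w_k=\operatorname{var}(\rho_k\mid S_{k-1}),\qquad m_k=E(v_k\dot\eta_k\mid S_{k-1})-v_{k-1}\dot\eta_{k-1},
$$

$$
u_h=-\sum_{k=1}^K\frac{m_k}{w_k}(\rho_k-\rho_{k-1}),\qquad s_h=u_h+R(Y-\rho_K)\dot\eta_K .
$$

The information matrix $I_\pi$ is defined by

$$
I_\pi(h)=Es_h^2=\sum_{k=1}^KE(m_k^2/w_k)+E(\pi v_K\dot\eta_K^2). \tag{5}
$$

The last term is the usual information in the outcomes. The sum is carried by the trajectories alone. Our second condition is that this information is finite.

**(A2)** Each $w_k$ is positive almost surely, and $I_1(h)<\infty$ for every $h$.

**Theorem 1.** At every law in $\mathcal G$, condition (A2) holds and $I_\pi\preceq N_\pi$. If $\pi>0$ almost surely, every regular estimator of $\theta$ has asymptotic variance at least $I_\pi^{-1}$ at that law.

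Expression (5) has the form of Chamberlain's (1992) bound. We give a direct proof because $w_k$ need not be bounded away from zero.

## 3. Joint Estimation of the Risk Models

Under (2), $e^{D_k}$ is the likelihood ratio of $X_k$ given the past. With $\widetilde Y=2Y-1$, the usual likelihood ratio identity reads

$$
E(e^{-\widetilde YD_k}\mid S_{k-1},Y)=1. \tag{6}
$$

At a normal law with small $\Delta_k$, the variable $\widetilde Y(1-e^{-\widetilde YD_k})/\Delta_k$ is close to the residual $\epsilon_k$. Hence (6) approximates the least squares equations for (3), while holding exactly throughout $\mathcal M$.

To use every subject, we average over $Y$ given $S_K$. Let $g(\theta)$ stack the logistic score $R(Y-\rho_K)S_K$ with the vectors

$$
(\rho_K-\rho_{k-1})S_{k-1},\qquad \rho_K(e^{-D_k}-1)S_{k-1},\qquad (1-\rho_K)(e^{D_k}-1)S_{k-1} \tag{7}
$$

for $k=1,\ldots,K$, all evaluated at $\theta$. Let $\mathbb P_n$ denote the sample mean. Estimation has two steps.

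- **Step 1.** Estimate $\theta_K$ by logistic regression among subjects with $R=1$. For each $k<K$, estimate $\theta_k$ by logistic regression of the fitted $\rho_K$ on $S_k$, using all subjects. Call the result $\tilde\theta$.

- **Step 2.** At $\tilde\theta$, compute $\widehat G=\mathbb P_n\,\partial g/\partial\theta^\top$, $\widehat\Omega=\mathbb P_n\,gg^\top$ and $\widehat B=(\widehat\Omega+n^{-1/4}\mathrm{Id})^{-1}\widehat G$. Set
$$
\hat\theta=\tilde\theta-(\widehat B^\top\widehat G)^{-1}\widehat B^\top\,\mathbb P_n\,g(\tilde\theta).
$$

The procedure needs neither smoothing nor a model for $\pi$. Let $G$ and $\Omega$ be the population versions of $\widehat G$ and $\widehat\Omega$. Put $J_\pi=G^\top\Omega^+G$, where $\Omega^+$ is the Moore–Penrose inverse.

## 4. Theoretical Results

### 4.1. Efficiency

The first result does not assume normality.

**Theorem 2.** Suppose that (2), (A1) and (A2) hold and that $\pi>0$ almost surely. Then $\hat\theta$ is regular, and $n^{1/2}(\hat\theta-\theta)\to N(0,J_\pi^{-1})$ in distribution.

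If $\pi$ is bounded away from zero, $J_\pi^{-1}$ is no larger than the joint asymptotic variance of the separate inverse probability weighted logistic fits. Their weights may be known, or estimated by maximum likelihood in a correct regular parametric model.

Our main result compares $J_\pi$ with the information available to an analyst who assumes normality.

**Theorem 3.** Parts (a) to (c) hold at every law in $\mathcal G$, with $r=r(\delta)$.

(a) With complete outcomes,
$$
\frac{\delta}{e^\delta-1}\,N_1\preceq J_1\preceq I_1\preceq N_1 .
$$

(b) If $\pi\ge\pi_0>0$, then
$$
J_\pi\succeq\frac{\pi_0r}{\pi_0r+1-r}\,N_\pi .
$$

(c) Suppose there are no baseline covariates. There is a $q>0$, depending only on $\Delta$ and $P(Y=1)$, such that $J_\pi\succeq\{1-\delta/(2q)\}N_\pi$ for every $\pi$, including $\pi\equiv0$.

(d) The constant in (a) is sharp for every $\delta>0$. For any $\varepsilon>0$, there are a $K$ and a law in $\mathcal G$, with $\Delta_k^2\equiv\delta$ and complete outcomes, at which every regular estimator of $\beta_K$ has efficiency below $r(\delta)+\varepsilon$ relative to normal maximum likelihood.

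**Remark 1.** Unlike (1), the bound in (a) is free of the total separation. It is also free of the class proportions, the number of visits and the baseline distribution. By the delta method it applies to every smooth function of $\theta$, including a patient's risk at any visit. When $\pi\equiv0$, part (c) compares information matrices only, because Step 1 needs outcomes.

The result depends on having a logistic model after each measurement.

**Proposition 1.** Take a law in $\mathcal G$ with no baseline covariates, $P(Y=1)=1/2$ and complete outcomes. Suppose the last visit also supplies an independent standard normal variable $V$, and logistic models are assumed only for $S_0,\ldots,S_{K-1}$ and $(S_K,V)$. Then ordinary logistic regression is efficient for the coefficient of $V$. No regular estimator of this coefficient has efficiency above $\operatorname{Eff}(\Delta)$ relative to normal discrimination, however small $\delta$ is.

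Any informative, nonsingular normal pair with common covariance can be put in this form by a linear change of variables.

### 4.2. Continuous Monitoring

Theorem 3 suggests that the logistic and normal assumptions merge as visits become frequent. We now give an exact statement. Let $X$ be continuous on $[0,T]$ with $X(0)=0$. Suppose that, for every $t$, the log odds of $Y=1$ given $Z$ and $\{X(s):s\le t\}$ are

$$
\eta_t=\alpha(t)^\top S_0+\beta(t)X(t)+\int_0^t\gamma(t,s)X(s)\,ds, \tag{8}
$$

where $\alpha$, $\beta$ and $\gamma$ are continuously differentiable and $\beta$ never vanishes. Define the affine functional

$$
\Lambda_t=\frac1{\beta(t)}\Big[\alpha'(t)^\top S_0+\{\beta'(t)+\gamma(t,t)\}X(t)+\int_0^t\partial_t\gamma(t,s)X(s)\,ds\Big].
$$

Let $C_0[0,T]$ be the space of continuous paths starting at zero, with the supremum norm.

**Theorem 4.** Under (8), $X$ is a semimartingale. Write $[X]$ for its quadratic variation.

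(a) Given $Y=y$, the process $X(t)+\int_0^t\Lambda_s\,ds-(y-\frac12)\int_0^t\beta\,d[X]$ is a local martingale.

(b) If $[X]$ is deterministic, then $X$ given $(Y,Z)$ is Gaussian, with mean affine in $(Y,Z)$ and covariance free of $(Y,Z)$.

(c) Suppose that $[X]_t=\int_0^t\sigma_s^2\,ds$ with $\sigma_s>0$, and that the support of $(Z,X)$ has nonempty interior in $\mathbb R^p\times C_0[0,T]$. Up to exchanging the labels, at most two joint laws satisfying (8) have this distribution of $(Z,X)$. Two can occur. There is only one if $[X]$ is deterministic.

**Remark 2.** Parts (a) and (b) apply the classical structure of continuous likelihood ratios, through the theorems of Girsanov and Lévy (Revuz and Yor 1999). Part (b) is a converse to the fact that normal classes give logistic risks. Part (c) uses no outcomes, so it also applies when outcomes are missing not at random.

## 5. Numerical Illustration

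Table 1 evaluates (1) and the guarantee of Theorem 3(a). The grid sizes 21 and 61 are those of the application and the simulations in Pan et al. (2023). The entries are values of asymptotic formulas, not simulation results.

**Table 1.** Efficiency relative to normal discrimination, with equally likely classes, equally informative visits and complete outcomes.

| $\Delta$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Ordinary logistic regression | 0.90 | 0.64 | 0.34 | 0.14 | 0.04 |
| Joint estimator, $K=21$ (lower bound) | 0.91 | 0.80 | 0.67 | 0.52 | 0.38 |
| Joint estimator, $K=61$ (lower bound) | 0.97 | 0.93 | 0.87 | 0.81 | 0.73 |

The gain is large when the full record separates the classes well. When it does not, ordinary logistic regression with complete outcomes has little to recover.

## 6. Discussion

For a single biomarker, assuming a logistic model at every visit is much stronger than assuming one logistic model. At normal laws with weakly informative visits, it supplies nearly all the information that normality supplies. The same strength is a risk, because misspecification at one visit can bias the joint estimator at all visits.

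Our asymptotic results fix $K$ and the underlying law. We do not claim uniformity as $\beta_k\to0$, and the order $K^2$ moment conditions may call for regularization in small samples. We also assume a common visit grid. Patient-specific visit times, estimated principal components, and the continuation costs used in a reinforced decision rule are not covered.

## Supplementary Material

### Appendix A. Proof of Theorem 1

Fix a law in $\mathcal G$. Let $\mathcal T_k$ consist of the square-integrable functions $\psi(S_k)$ with $E(\psi\mid S_{k-1},Y)=0$. Equivalently,
$$
E(\psi\mid S_{k-1})=E(\psi\rho_k\mid S_{k-1})=0.
$$
The space $\mathcal T=\bigoplus_{k=1}^K\mathcal T_k$ is orthogonal to $R(Y-\rho_K)\dot\eta_K$ and to every square-integrable variable of the form $A(S_{j-1})(\rho_j-\rho_{j-1})$.

Consider a smooth path in $\mathcal G$ with $\dot\theta=h$, holding $\pi$ and the law of $Z$ fixed. Factoring the likelihood into the law of $S_K$ and that of the outcome gives the score
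$$
s=u+R(Y-\rho_K)\dot\eta_K,\qquad u=\sum_{k=1}^Ku^{(k)},
$$
where $u^{(k)}$ is the score of $X_k$ given $S_{k-1}$. Minimizing over the derivatives of the $\sigma_k$ gives

$$
N_\pi(h)=\min_{\dot\sigma}Eu^2+E(\pi v_K\dot\eta_K^2). \tag{A.1}
$$

Differentiating $E(\rho_k\mid S_{k-1})=\rho_{k-1}$ along the path yields $E(\rho_ku^{(k)}\mid S_{k-1})=-m_k$. Also $w_k>0$, because $\beta_k\ne0$. Thus $-m_k(\rho_k-\rho_{k-1})/w_k$ is the conditional projection of $u^{(k)}$ on $\rho_k-\rho_{k-1}$. It is therefore square integrable, which proves (A2). Moreover $s-s_h\in\mathcal T$ and $s_h\perp\mathcal T$, so

$$
I_\pi(h)=\min_{\psi\in\mathcal T}E(s+\psi)^2. \tag{A.2}
$$

In particular, $I_\pi\preceq N_\pi$.

We next construct paths in $\mathcal M$. Take the normal path with coefficients $\theta+th$ and with $\sigma_k(t)$ chosen to keep every $\Delta_k$ fixed. By (4), the law of the increment $D_k^t$ given $(S_{k-1},Y)$ does not depend on $t$.

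Let $\psi_k\in\mathcal T_k$ be bounded, and express it as a function of $(S_{k-1},D_k)$. Multiply the conditional density of $X_k$ given $(S_{k-1},Y)$ by
$$
1+t\psi_k(S_{k-1},D_k^t).
$$
For small $t$ the result is a density. The factor does not involve $Y$, so (2) still holds with coefficients $\theta+th$. The functions $\psi_k(S_{k-1},D_k^t)$ are uniformly bounded. They converge in probability to $\psi_k$, because affine substitutions are continuous in $L^1_{\rm loc}(\mathbb R)$. The new path is therefore differentiable in quadratic mean with score $s+\sum_k\psi_k$, and it keeps the moments in (A1) bounded.

Bounded functions are dense in $\mathcal T_k$. To see this, first multiply $\psi\in\mathcal T_k$ by $1\{|\eta_{k-1}|\le C\}$. Truncate the result at level $M$ to obtain $\psi^M$, and subtract
$$
\sum_{y=0}^1E(\psi^M\mid S_{k-1},Y=y)\,\chi_y(D_k).
$$
Here $\chi_y$ is the linear combination of $1$ and $1\{D_k>0\}$ with mean one in class $y$ and mean zero in the other class. The difference is bounded and belongs to $\mathcal T_k$. The correction tends to zero in $L^2$ as $M\to\infty$, since both class probabilities are bounded below on $\{|\eta_{k-1}|\le C\}$. Now let $C\to\infty$.

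Thus $s_h$ is an $L^2$ limit of scores of paths with $\dot\theta=h$. Every regular estimator satisfies $E(\phi s_h)=h$ for all $h$, and the Cauchy–Schwarz inequality gives $\operatorname{var}(\phi)\succeq I_\pi^{-1}$. ∎

### Appendix B. Proof of Theorem 2

The following identities hold for all $\theta$:
$$
\rho_K(e^{-D_k}-1)=(\rho_K-\rho_k)(e^{-D_k}-1)-\frac{\rho_k-\rho_{k-1}}{1-\rho_{k-1}},
$$
$$
(1-\rho_K)(e^{D_k}-1)=-(\rho_K-\rho_k)(e^{D_k}-1)+\frac{\rho_k-\rho_{k-1}}{\rho_{k-1}}.
$$
Hence each coordinate of (7) has the form

$$
f=\sum_{j=1}^KA_j(S_{j-1};\theta)(\rho_j-\rho_{j-1}). \tag{B.1}
$$

Near the true $\theta$, the $A_j$, $g$ and their first two derivatives are bounded by $C\exp(C\|S_K\|)$. Since the risks form a martingale, $Ef=0$ and
$$
E\,\partial_hf=\sum_jE(A_jm_j)=-E(fu_h)=-E(fs_h).
$$
For the logistic score, both $E\,\partial_hf$ and $-E(fs_h)$ equal $-E(\pi v_K\dot\eta_KS_K)$. Therefore $Gh=-E(gs_h)$, and the columns of $G$ lie in the range of $\Omega$.

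Let $\mathcal V$ be the span of the coordinates of (7), and let $\Pi$ be the $L^2$ projection on $\mathcal V$. The projection of $s_h$ on the span of $g$ is $\bar s_h=\Pi u_h+R(Y-\rho_K)\dot\eta_K$. Consequently

$$
J_\pi(h)=E\bar s_h^2=E(\Pi u_h)^2+E(\pi v_K\dot\eta_K^2)\le I_\pi(h). \tag{B.2}
$$

This identity holds for every $\pi$. Now let $\pi>0$ and suppose $Gh=0$. The logistic score gives $h_K=0$, and the first vectors in (7) then give $h_k=0$ for all $k<K$. Thus $J_\pi$ is nonsingular.

The criteria in Step 1 are concave, with strictly concave limits maximized at the true coefficients. Standard M-estimation gives $\tilde\theta-\theta=O_p(n^{-1/2})$. It follows that $\widehat G-G$ and $\widehat\Omega-\Omega$ are $O_p(n^{-1/2})$.

Put $B_n=(\Omega+n^{-1/4}\mathrm{Id})^{-1}G$. By the range property, $B_n\to B=\Omega^+G$. Furthermore,
$$
\widehat B-B_n=(\widehat\Omega+n^{-1/4}\mathrm{Id})^{-1}\{\widehat G-G-(\widehat\Omega-\Omega)B_n\}=O_p(n^{-1/4}).
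$$
A Taylor expansion now gives
$$
\hat\theta-\theta=-J_\pi^{-1}B^\top\mathbb P_n\,g(\theta)+o_p(n^{-1/2}).
$$
Since $B^\top\Omega B=J_\pi$, the limit law follows. Along any path allowed in Section 2.1, differentiating $E_tg(\theta_t)=0$ gives $E(gs)=-Gh$. The differentiation is justified by the bounded moments. This proves regularity.

The $k$th weighted fit has influence function
$$
\phi_k=\{E(v_kS_kS_k^\top)\}^{-1}\frac R\pi(Y-\rho_k)S_k+(R-\pi)a_k(S_K),
$$
where $a_k$ accounts for estimation of the weights. The last term is orthogonal to $s_h$. Also,
$$
E\Big\{\frac R\pi(Y-\rho_k)S_k\,s_h\Big\}=E\{(\rho_K-\rho_k)S_k\,u_h\}+E(v_K\dot\eta_KS_k)=E(v_k\dot\eta_kS_k).
$$
Thus the stacked influence function satisfies $E(\phi s_h)=h$. Each coordinate of $E(\phi\mid S_K)$ belongs to $\mathcal V$, so $E(\phi\bar s_h)=h$ as well. By Cauchy–Schwarz and (B.2), $\operatorname{var}(\phi)\succeq J_\pi^{-1}$. ∎

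### Appendix C. Proof of Theorem 3

**Part (a).** The last two inequalities are (B.2) and Theorem 1. For the first, take the normal path with $\dot\theta=h$ and all $\sigma_k$ fixed. By (3), its complete-data score is
$$
s=(Y-\rho_0)\dot\eta_0+\sum_{k=1}^Kc_k\epsilon_k,\qquad c_k=\frac{\dot\ell_k+(Y-\frac12)\dot\beta_k\sigma_k^2}{\sigma_k}.
$$
For each value of $Y$, $c_k$ is linear in $S_{k-1}$. Define
$$
\zeta_k=\frac{\widetilde Y(1-e^{-\widetilde YD_k})}{\Delta_k}=\frac{\widetilde Y\{1-\exp(-\Delta_k^2/2-\widetilde Y\Delta_k\epsilon_k)\}}{\Delta_k},
$$
and let $r_k=r(\Delta_k^2)\ge r$. Conditionally on $(S_{k-1},Y)$, normal integration gives
$$
E\zeta_k=0,\qquad E(\zeta_k\epsilon_k)=1,\qquad E\zeta_k^2=1/r_k .
$$
Put $f=(Y-\rho_0)\dot\eta_0+\sum_kr_kc_k\zeta_k$. Terms from different visits are orthogonal, so

$$
E(fs)=Ef^2=E(v_0\dot\eta_0^2)+\sum_kr_kEc_k^2\ge r\,Es^2\ge rN_1(h). \tag{C.1}
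$$

Comparison with (7) shows that $E(f\mid S_K)\in\mathcal V$. Write $s=u+(Y-\rho_K)\dot\eta_K$ as in Appendix A. We have $u-u_h\in\mathcal T$, and $\mathcal T\perp\mathcal V$ by (B.1). Hence $\Pi u=\Pi u_h$, and
$$
Ef^2=E(fs)=E(f\bar s_h)\le\{Ef^2\,J_1(h)\}^{1/2}.
$$
Thus $J_1(h)\ge Ef^2$, and (C.1) proves (a).

**Part (b).** By (A.1) and (B.2), the difference $N_\pi-J_\pi$ does not depend on $\pi$, and $J_\pi\succeq\pi_0J_1$. Part (a) gives
$$
N_\pi-J_\pi=N_1-J_1\preceq\frac{1-r}{r}J_1\preceq\frac{1-r}{\pi_0r}J_\pi ,
$$
which rearranges to (b).

**Part (c).** After an affine transformation, the measurements are $(U,V)$. Here $U\mid Y\sim N\{(Y-\frac12)\Delta,1\}$, and $V\sim N(0,\mathrm{Id}_{K-1})$ is independent of $(U,Y)$. Let $\mathcal Q$ be the six-dimensional space of functions $f(Y,U)$ that are polynomials of degree at most two in $U$ for each $Y$. Define
$$
q=\min_{f\in\mathcal Q,\ Ef^2=1}E\{E(f\mid U)^2\}.
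$$
This number depends only on $\Delta$ and $P(Y=1)$. If $E(f\mid U)=0$, then
$$
P(Y=1)\,e^{\Delta x}f(1,x)+P(Y=0)\,f(0,x)=0\quad\text{for all }x,
$$
which forces both polynomials to vanish. Thus $q>0$.

Every complete-data normal score is at most quadratic in $(U,V)$ for each $Y$. It can therefore be written as $s=\sum_jf_j(Y,U)H_j(V)$, with $f_j\in\mathcal Q$ and orthonormal Hermite polynomials $H_j$. The marginal score is $u=E(s\mid U,V)$, so
$$
Eu^2=\sum_jE\{E(f_j\mid U)^2\}\ge q\,Es^2 .
$$
It follows that $N_\pi\succeq N_0\succeq qN_1$. Finally,
$$
N_\pi-J_\pi=N_1-J_1\preceq(1-r)N_1\preceq\frac{\delta}{2q}N_\pi .
$$

**Part (d).** Take no baseline covariates, $P(Y=1)=1/2$ and $X_k=(Y-\frac12)\sqrt\delta+\epsilon_k$. Put $a=(K-1)\delta$ and $\nu=1/(4+a)$. Given $Y$, we have $\eta_{K-1}\sim N\{(Y-\frac12)a,a\}$. The linear projection of $Y$ on $S_{K-1}$ is $L=\frac12+\nu\eta_{K-1}$. It satisfies $E(Y-L)^2=\nu$, and $EL^4$ is bounded in $K$.

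Normal maximum likelihood estimates $\beta_K$ by regressing $X_K$ on $(S_{K-1},Y)$ and dividing the coefficient of $Y$ by the residual variance. Its asymptotic variance is $\nu^{-1}+2\delta$.

Choose the direction $h$ that changes only the last visit, with $\dot\beta_K=1$ and $\dot\ell_K=\frac12-L$. With $\sigma_K$ fixed, the normal score is $s=(Y-L)\epsilon_K$. Define
$$
\psi_0(x)=r\,\frac{e^{\sqrt\delta x}-1}{\sqrt\delta}-x-\frac{\sqrt\delta}2,\qquad \psi_1(x)=-\psi_0(-x).
$$
Both functions have mean zero under both laws $N(\pm\sqrt\delta/2,1)$, because $r(e^\delta-1)=\delta$. Also $\psi_Y(X_K)=r\zeta_K-\epsilon_K$.

Let $\widehat Y=1\{\eta_{K-1}>0\}$ and $\psi=(\widehat Y-L)\psi_{\widehat Y}(X_K)$, so that $\psi\in\mathcal T_K$. On $\{\widehat Y=Y\}$ we have $s+\psi=r(Y-L)\zeta_K$, which contributes at most $r\nu$ to $E(s+\psi)^2$. The complementary event has probability at most $e^{-a/8}$, and $E(s+\psi)^4$ is bounded in $K$. By (A.2) and Cauchy–Schwarz,
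$$
I_1(h)\le r\nu+C_\delta e^{-a/16}.
$$
Since $\dot\beta_K=1$, Theorem 1 shows that every regular estimator of $\beta_K$ has asymptotic variance at least $1/I_1(h)$. Its efficiency is therefore at most
$$
(\nu^{-1}+2\delta)(r\nu+C_\delta e^{-a/16}),
$$
which tends to $r$ as $K\to\infty$. ∎

### Appendix D. Proof of Proposition 1

Put $U=(X_K-\ell_K)/\sigma_K$, and let
$$
U_t=U\cos t+V\sin t,\qquad V_t=V\cos t-U\sin t.
$$
Keep the law of $(S_{K-1},Y)$ fixed. Conditionally on these variables, let $U_t$ and $V_t$ be independent with laws $N\{(Y-\frac12)\Delta_K,1\}$ and $N(0,1)$. The final log odds are then $\eta_{K-1}+\Delta_KU_t$, and we write $\rho_K^t$ for the corresponding risk. The coefficient of $V$ has derivative $\Delta_K$ at $t=0$.

Multiply this density by $1+t\Delta_K(\frac12-\rho_K^t)\chi(V_t)$, where $\chi$ is bounded, continuous and odd. The factor is free of $Y$ and has mean one given $(S_{K-1},Y)$. It therefore preserves all the assumed logistic models. The resulting score is
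$$
\Delta_K\{(Y-\tfrac12)V+(\tfrac12-\rho_K)\chi(V)\}.
$$
As $\chi(V)\to V$ in $L^2$, it converges to $\Delta_K(Y-\rho_K)V$. Hence every regular estimator has asymptotic variance at least $1/Ev_K$.

Ordinary logistic regression attains this value, because $V$ is centered and independent of $(S_K,Y)$. Normal discrimination has variance $4+\Delta^2$ for this coefficient (Efron 1975). The ratio $(4+\Delta^2)Ev_K$ equals (1). ∎

### Appendix E. Proof of Theorem 4

Use the usual augmentation of the filtration of $(Z,X)$. The risk $\rho_t=e^{\eta_t}/(1+e^{\eta_t})$ is a continuous martingale in $(0,1)$, so $\eta$ is a semimartingale. By (8), so is $X$, with
$$
d\eta_t=\beta(t)\{dX(t)+\Lambda_t\,dt\},\qquad d[\eta]_t=\beta(t)^2\,d[X]_t .
$$
Itô's formula shows that

$$
M_t:=\eta_t-\eta_0-\int_0^t(\rho_s-\tfrac12)\,d[\eta]_s=\int_0^t\frac{d\rho_s}{\rho_s(1-\rho_s)} \tag{E.1}
$$

is a local martingale.

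**Parts (a) and (b).** Conditioning on $Y=1$ or $Y=0$ changes the measure by a density process proportional to $\rho_t$ or $1-\rho_t$. By Girsanov's theorem,
$$
M_t-\int_0^t(y-\rho_s)\,d[\eta]_s=\eta_t-\eta_0-(y-\tfrac12)[\eta]_t
$$
is a local martingale given $Y=y$. Integrating $1/\beta$ against it proves (a).

If $[X]$ is deterministic, this local martingale has deterministic quadratic variation. It is then centered Gaussian and independent of $Z$, with the same law for both $y$. Equation (8) is a Volterra equation of the second kind with continuous kernel. Thus $X$ is the image of $\eta-\alpha^\top S_0$ under a fixed bounded linear operator on $C[0,T]$. This proves (b).

For (c) we need a lemma.

**Lemma E.1.** Let $\eta^1,\ldots,\eta^m$ be nonconstant real affine functionals on a vector space, with $\eta^i\ne\pm\eta^j$ for $i\ne j$. If $c_0,\ldots,c_m$ are real affine functionals and $c_0+\sum_jc_j\tanh(\eta^j/2)\equiv0$, then every $c_j$ is zero.

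*Proof.* Discard the terms $j\ge1$ with $c_j\equiv0$, and suppose that some remain. Restrict to a line on which each remaining $\eta^j$ is nonconstant, and on which no remaining $c_j$ and no $\eta^i\pm\eta^j$ with $i\ne j$ vanishes identically. On this line write $\eta^j=a_j+b_jz$. The identity extends meromorphically in $z$.

Choose $j$ maximizing $|b_j|$. Let $z_0$ be the point at which $\eta^j$ equals the pole of $\tanh(\cdot/2)$ nearest the origin in the upper half plane. For $i\ne j$, we have $|\operatorname{Im}\eta^i(z_0)|\le|\operatorname{Im}\eta^j(z_0)|$. So the $i$th term can have a pole at $z_0$ only if $\eta^i(z_0)=\pm\eta^j(z_0)$. A real affine function that vanishes at a nonreal point vanishes identically. This rules out such a pole, and it also gives $c_j(z_0)\ne0$. The pole of the $j$th term cannot cancel, which is a contradiction. ∎

**Part (c).** Put $\tau_t=\frac12\beta(t)\tanh(\eta_t/2)$. By (E.1), the drift of $X$ in the filtration of $(Z,X)$ is $\tau_t\sigma_t^2-\Lambda_t$. This drift is determined by the law of $(Z,X)$. Any two compatible models $i$ and $j$ therefore satisfy

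$$
(\tau_t^i-\tau_t^j)\sigma_t^2=\Lambda_t^i-\Lambda_t^j\quad\text{almost surely, for almost every }t. \tag{E.2}
$$

The joint law is determined by $\eta_T$, and exchanging the labels changes its sign. Suppose that three models have terminal log odds that are pairwise distinct up to sign. By continuity, the same is true of their functionals $\eta_t^j$ at some $t>0$ where (E.2) holds. These functionals are nonconstant, since $\beta^j(t)\ne0$. Dropping $t$ from the notation and eliminating $\sigma^2$ gives
$$
(\Lambda^2-\Lambda^3)\tau^1+(\Lambda^3-\Lambda^1)\tau^2+(\Lambda^1-\Lambda^2)\tau^3=0 .
$$
By continuity this holds on the support of $(Z,X)$, and hence on a ball. By analyticity along lines it holds everywhere. Lemma E.1 gives $\Lambda^1=\Lambda^2$. Then (E.2) gives $\tau^1=\tau^2$, first almost surely and then everywhere. This contradicts the lemma.

If $\sigma_t$ is deterministic, (E.2) for just two distinct models extends to the whole space and contradicts the lemma.

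It remains to exhibit two models. Take no $Z$, and let $\beta^1(t)=2e^t$ and $\beta^2(t)=1$. Define
$$
\tau^j(t,x)=\tfrac12\beta^j(t)\tanh\{\beta^j(t)x/2\},\qquad \sigma^2(t,x)=\frac{x}{\tau^1(t,x)-\tau^2(t,x)}.
$$
Extended continuously to $x=0$, the function $\sigma^2$ is smooth and positive, with at most linear growth. Let $X$ be the diffusion started at zero with variance rate $\sigma^2$ and drift
$$
\tau^2\sigma^2=\tau^1\sigma^2-x.
$$
It has full support in $C_0[0,T]$, by the support theorem for nondegenerate diffusions (Stroock and Varadhan 1972) and localization.

For $\eta_t^j=\beta^j(t)X(t)$ we have $\Lambda_t^1=X(t)$ and $\Lambda_t^2=0$. Itô's formula then shows that both risks $\rho_t^j$ are bounded martingales. Drawing $Y$ with success probability $\rho_T^j$ gives two joint laws satisfying (8), and they are not related by an exchange of labels. ∎

## References

Ai, C., and Chen, X. (2012), "The Semiparametric Efficiency Bound for Models of Sequential Moment Restrictions Containing Unknown Functions," *Journal of Econometrics*, 170, 442–457.

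Breslow, N. E., Robins, J. M., and Wellner, J. A. (2000), "On the Semi-Parametric Efficiency of Logistic Regression Under Case-Control Sampling," *Bernoulli*, 6, 447–455.

Chamberlain, G. (1992), "Comment: Sequential Moment Restrictions in Panel Data," *Journal of Business & Economic Statistics*, 10, 20–26.

Cheikhi, D., and Russo, D. (2023), "On the Statistical Benefits of Temporal Difference Learning," in *International Conference on Machine Learning*.

Efron, B. (1975), "The Efficiency of Logistic Regression Compared to Normal Discriminant Analysis," *Journal of the American Statistical Association*, 70, 892–898.

Foo, H.-M., and Chang, Y.-c. I. (2026), "Optimal Stopping in Sequential Clinical Prediction," arXiv:2604.22216.

Gögl, M., Xing, H., and Yau, C. (2026), "Martingale-Consistent Self-Supervised Learning," arXiv:2605.11846.

Hansen, L. P. (1982), "Large Sample Properties of Generalized Method of Moments Estimators," *Econometrica*, 50, 1029–1054.

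Jewell, N. P., and Nielsen, J. P. (1993), "A Framework for Consistent Prediction Rules Based on Markers," *Biometrika*, 80, 153–164.

Maystre, L., Barello, G., Berariu, T., Cambray, A., Dolga, R., Ortega Gonzalez, A., Nica, A., and Barber, D. (2025), "Incremental Sequence Classification With Temporal Consistency," arXiv:2505.16548.

Pan, Y., Laber, E. B., Smith, M. A., and Zhao, Y.-Q. (2023), "Reinforced Risk Prediction With Budget Constraint Using Irregularly Measured Data From Electronic Health Records," *Journal of the American Statistical Association*, 118, 1090–1101.

Pourahmadi, M. (1999), "Joint Mean-Covariance Models With Applications to Longitudinal Data: Unconstrained Parameterisation," *Biometrika*, 86, 677–690.

Revuz, D., and Yor, M. (1999), *Continuous Martingales and Brownian Motion* (3rd ed.), Berlin: Springer.

Stroock, D. W., and Varadhan, S. R. S. (1972), "On the Support of Diffusion Processes With Applications to the Strong Maximum Principle," in *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* (Vol. 3), pp. 333–359.

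Suresh, K., Taylor, J. M. G., Spratt, D. E., Daignault, S., and Tsodikov, A. (2017), "Comparison of Joint Modeling and Landmarking for Dynamic Prediction Under an Illness-Death Model," *Biometrical Journal*, 59, 1277–1300.

Sutton, R. S. (1988), "Learning to Predict by the Methods of Temporal Differences," *Machine Learning*, 3, 9–44.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

van Houwelingen, H. C. (2007), "Dynamic Prediction by Landmarking in Event History Analysis," *Scandinavian Journal of Statistics*, 34, 70–85.
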